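# Zero-Order Optimization with Polynomial Features on Arbitrary Domains: The Exact Order of the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the noisy maximization of a function that lies within uniform distance $\varepsilon$ of a $d$-dimensional space $U$. General results for linear bandits give regret of about $\sqrt{nd\log|\mathcal X|}+\sqrt d\,n\varepsilon$ after $n$ queries on a domain $\mathcal X$. We show that both extra factors are controlled by an algebraic property of $U$: the exponent $D$ at which its dimension grows under pointwise multiplication. Piecewise polynomials in $D$ variables have exponent $D$, whatever the degree, partition and domain.

For $\varepsilon=0$, our algorithm has regret $\mathcal O(\sqrt{nd\,D\log(2D)})$ with an absolute constant, and we prove a lower bound that matches it in $n$, $d$ and $D$. For fixed $D$ and unknown $\varepsilon$, the regret is $\mathcal O(\sqrt{nd}+n\varepsilon)$, which is optimal for each individual space on every infinite domain. The analysis rests on a decomposition of an arbitrary domain into $d$ cells whose metric entropy depends only on $D$. Regret bounds for Hölder classes and common kernels follow by Taylor approximation.

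## 1 Introduction

Suppose a learner wants to maximize an unknown function $f:\mathcal X\to[0,H]$. At time $t$ it chooses $x_t$ and observes $y_t=f(x_t)+\eta_t$. After $n$ queries it recommends a point $z_n$. With $f^*=\sup f$, its simple and cumulative regrets are
$$\mathcal S_n=f^*-f(z_n),\qquad \mathcal R_n=\sum_{t=1}^n\big(f^*-f(x_t)\big).$$

Shekhar and Javidi (2020) showed that local polynomial (LP) estimators can improve on Gaussian process surrogates, even when $f$ belongs to a reproducing kernel Hilbert space (RKHS). Their analysis uses cubic cells and a fixed degree. Very smooth functions, however, call for a degree that grows with $n$. Moreover, low cumulative regret requires sampling inside near-optimal sets, which can have any shape. This raises a basic question: *what does it cost to optimize a function that is close to a polynomial, when both the degree and the domain are arbitrary?*

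Treating the $d$ monomials as generic features costs a factor $\sqrt{\log|\mathcal X|}$ on the noise and a factor $\sqrt d$ on the approximation error. A bandit with $d$ unrelated arms pays neither. We show that polynomials behave like the $d$-armed problem, and we find the exact worst-case price of the number of variables.

**Notations.** For a space $U$ of functions on $\mathcal X$, let $U^r$ be the span of all products of $r$ elements of $U$, and let $U|_S$ be the space of restrictions to $S\subset\mathcal X$. We write $\|p\|_S=\sup_S|p|$. The vector of values of a fixed basis of $U$ at $x$ is $\phi(x)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 1.1 Overview of Results

**Assumption 1.**

- **(A1.1)** $U$ is a known $d$-dimensional space of bounded functions on a set $\mathcal X$, and it contains the constants. It has *growth exponent* $D$ for a known integer $D\ge1$, meaning that
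$$\dim U^r|_S\le r^D\dim U|_S\qquad\text{for all integers } r\ge1\text{ and all finite }S\subset\mathcal X.$$
- **(A1.2)** $f$ takes values in $[0,H]$ for a known $H$. The error $\varepsilon=\min_{p\in U}\|f-p\|_{\mathcal X}$ need not be known.
- **(A1.3)** Given the past and $x_t$, the noise $\eta_t$ is $\sigma$-sub-Gaussian for a known $\sigma>0$.

**Proposition 1.** *The following spaces have growth exponent $D$ on every bounded $\mathcal X\subset\mathbb R^D$ and for every $k$:*

1. *polynomials of total degree at most $k$;*
2. *algebraic or trigonometric polynomials of degree at most $k$ in each variable;*
3. *functions that belong to such a space on each piece of an arbitrary finite partition, where the degree may vary between pieces.*

**Remark 1.** Constants on singletons give the $d$-armed bandit, with $D=1$. Polynomials of degree one give all linear bandits in $\mathbb R^D$. Assumption 1 places no condition on the geometry of $\mathcal X$.

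Our contributions are the following.

- We prove that any finite subset of $\mathcal X$ splits into $d$ cells whose metric entropy, in the metric induced by $U$, depends only on $D$ (Sec. 2.1).
- We give an algorithm, `LP-Cells`, whose regret has leading term $\sigma\sqrt{nd\,D\log(2D)}$ when $\varepsilon=0$. For fixed $D$, its robust mode has regret of order $\sqrt{nd}+n\varepsilon$, with an absolute constant in front of $n\varepsilon$ (Theorem 1).
- We show that $\sqrt{nd}+n\varepsilon$ is a lower bound for every space on a large enough domain. We also show that the factor $D\log(2D)$, including its logarithm, is necessary whenever $d\ge4\cdot3^D$ (Theorem 2).

### 1.2 Related Work

For linear bandits, phased elimination has regret $\mathcal O(\sqrt{nd\log(n|\mathcal X|)}+\sqrt d\,n\varepsilon\log n)$ (Lattimore et al., 2020). Amplification of $\varepsilon$ by nearly $\sqrt d$ is unavoidable for general features (Du et al., 2020; Lattimore et al., 2020). Bounds without logarithms are known at the two extremes: $\sqrt{nd}$ for unrelated arms (Audibert and Bubeck, 2009), and $d\sqrt n$ for arbitrary action sets (see Gopalan, 2027).

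For Hölder functions of any order, Liu et al. (2021) obtained the optimal exponent with extra logarithms. Lee and Javidi (2025) applied this to several kernels. Ma and Scarlett (2026) proved a general lower bound for kernel bandits and obtained exact orders for some rough kernels, including Matérn kernels with $\nu<2$. For misspecified kernel bandits, Maran and Szepesvári (2026) reduced the amplification in Bogunovic and Krause (2021) to logarithmic factors under spectral assumptions. To our knowledge, no earlier bound has the exact order uniformly over degrees and domains.

Our metric is a variant of that of Dubiner (1995). For convex bodies, Dai and Prymak (2022) bounded its packing numbers by geometric arguments. Pinasco and Venuti (2026) constructed small norming sets for certain irregular subsets of the line. For general compact sets, Bloom et al. (2012) gave norming sets of size $\mathcal O((k\log k)^D)$.

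The proofs borrow several ideas.

- The packing bound combines the scaling of Barthe (1998) and Forster (2002), a comparison of Christoffel functions in the spirit of Bos and Vianello (2019), and the entrywise-power rank argument of Alon (2009).
- The algorithm uses variance-driven designs (Li and Scarlett, 2022), determinant-maximizing spanners (Bhaskara et al., 2023), and a search over thresholds (Salgia et al., 2021).
- Our hard instance is a spiked tensor model. Perry et al. (2020) analyzed such models by second moments under non-adaptive observation. Here the queries are adaptive.

## 2 LP-Cells Algorithm

We describe the algorithm for finite $\mathcal X$. Appendix A reduces the general case to this one.

**Inputs.** The algorithm receives $n,U,D,H,\sigma$, a confidence level $\delta\in(0,1]$, and a mode, either *plain* or *robust*. Put
$$\Lambda=(3072D)^{6D},\qquad q=\log(8\Lambda/\delta),\qquad N=\begin{cases}3d&\text{in plain mode,}\\ \Lambda d&\text{in robust mode.}\end{cases}$$
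Let $L_j=(3/4)^{j-1}H$ and $L^\circ=\sigma\sqrt{Nq/n}+HN/n$. Let $J$ be the least positive integer with $L_{J+1}\le L^\circ$. For $j\le J$, put
$$q_j=q+J-j,\qquad T_j=\big\lceil 2^{17}\sigma^2q_j/L_j^2\big\rceil,\qquad b_j=T_jL_j/16 .$$

**Definition 1 (Account).** An *account* in round $j$ has a threshold $\theta$. It records the sum of $\theta-y_t$ over the queries charged to it, and it *closes* as soon as this sum exceeds $b_j$. A query *passes* if the account is still open afterwards.

**Steps of the Algorithm.** Start with the family of cells $\mathcal P_1=\{\mathcal X\}$, the level $\ell_1=0$, and an *incumbent* list consisting of one arbitrary point. For $j=1,\dots,J$, do the following.

1. Run `Screen` on $\mathcal P_j$. It returns a set $A$ and a list $\mathcal Z$ of points.
2. Divide $A$ into at most $d$ cells with `Split`. Query each entry of $\mathcal Z$ afresh, and compute $\hat f$ on $A$ from these observations with `ChainLP`.
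3. In each new cell $E$, choose $x_E\in\arg\max_E\hat f$. Let $\mathcal P_{j+1}$ consist of the sets $\{x\in E:\hat f(x)\ge\hat f(x_E)-L_j/8\}$.
4. Give each $x_E$ a new account with threshold $\ell_j+L_j/2$. Take these points in turn, and query each until its account closes.
   - If the number of passing queries reaches $dT_j$, stop. Make those queries the incumbent list and set $\ell_{j+1}=\ell_j+L_j/4$.
   - If all accounts close first, or there are no cells, set $\ell_{j+1}=\ell_j$.

After round $J$, cycle through the incumbent list. The algorithm halts as soon as it has made $n$ queries, and recommends one of them uniformly at random.

Only the cell containing the maximizer has to be estimated accurately. The other cells may be badly misjudged, because their accounts limit what they cost. The analysis therefore needs no union bound over cells.

### 2.1 Split Algorithm

For a finite $A\subset\mathcal X$ and $x,y\in A$, define the pseudo-metric
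$$\varrho_A(x,y)=\sup\{|p(x)-p(y)|:p\in U,\ \|p\|_A\le1\}.$$

**Proposition 2.** *Suppose (A1.1) holds and $0<\zeta\le1$. If the points of $S\subset A$ are at pairwise $\varrho_A$-distance greater than $\zeta$, then*
$$|S|\le d\,(768D/\zeta^2)^{6D}.$$

*Proof outline.* We find a power $m$ and a subset on which $U^m$ and $U^{m+1}$ have nearly equal dimension. After reweighting, separated points then have separated normalized reproducing kernels. An entrywise power of their Gram matrix is therefore close to the identity, while (A1.1) bounds its rank. The details are in Appendix B.

**Definition 2 (`Split`).** Choose $I\ge1$ with $2^{-I}$ smaller than every positive value of $\varrho_A$. For $1\le i\le I$, let $S_i\subset A$ be a maximal set with pairwise distances greater than $2^{-i}$. Assign to each point of $A$ a nearest point of $S_I$, and to each point of $S_{i+1}$ a nearest point of $S_i$. Composing these maps gives the ancestors $a_i(x)\in S_i$ of $x$.

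Order $A$ lexicographically by $(a_1,\dots,a_I)$. Every nonempty fiber of $a_i$ is then an interval. For each $i$, cut the order after every $(2\Lambda)^i$-th such fiber. The resulting intervals are the cells.

Proposition 2 gives $|S_i|\le d\Lambda^i$, so the number of cuts is at most $\sum_{i\le I}d2^{-i}<d$. Hence
$$\text{there are at most $d$ cells, and $a_i$ takes at most $(2\Lambda)^i$ values on each.}\tag{1}$$

### 2.2 Screening and Local Polynomial Estimators

**Definition 3 (`Screen`).** Give each cell of $\mathcal P_j$ an account with threshold $\ell_j-2L_j$, and start with an empty set $Y$ of nodes. At every moment, $A$ is the union of $Y$ and the cells whose accounts are open.

While some $x\in A$ is not *covered*, query it $T_j$ times on the account of its cell, stopping early if the account closes. If the account stays open, add $x$ to $Y$ and append $T_j$ copies of $x$ to $\mathcal Z$. The two modes differ as follows.

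- *Plain mode.* The point $x$ is covered if $T_j\,p(x)^2\le\sum_{z\in\mathcal Z}p(z)^2$ for all $p\in U$. The list $\mathcal Z$ is kept from round to round. Initially it holds $T_1$ copies of each of $2d$ points $v_1,\dots,v_{2d}$, repetitions allowed, that maximize $\det\sum_i\phi(v_i)\phi(v_i)^\top$.
- *Robust mode.* The point $x$ is covered if $\varrho_A(x,y)\le1/2$ for some $y\in Y$, with the current $A$. The list $\mathcal Z$ is emptied at the start of each round.

**Lemma 1.** *`Screen` stops with $|Y|\le N$. At that time, let $\varphi$ be a linear functional on $U$ with $|\varphi(p)|\le s\|p\|_A$. Then $\varphi(p)=\sum_{z\in\mathcal Z}w_zp(z)$ for weights with $\|w\|_2\le2s/\sqrt{T_j}$. In robust mode these weights also satisfy $\|w\|_1\le2s$.*

**Definition 4 (`ChainLP`).** With the convention $p(a_0(x))=0$, every $p\in U$ satisfies
$$p(x)=\sum_{i=1}^I\big[p(a_i(x))-p(a_{i-1}(x))\big].$$
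The $i$-th term is a functional that depends on $x$ only through $a_i(x)$ and is bounded by $2^{1-i}\|p\|_A$. Let $w^{i,a_i(x)}$ be its weights from Lemma 1, fixed before the queries of Step 2. For the vector $y$ of observations from Step 2, set
$$\hat f(x)=\sum_{i=1}^I\langle w^{i,a_i(x)},y\rangle .$$

## 3 Regret Analysis of LP-Cells

**Theorem 1.** *Suppose Assumption 1 holds. Each of the following bounds holds with probability at least $1-\delta$, and also in expectation.*

*(a) In plain mode, if $\varepsilon=0$,*
$$\mathcal R_n\le C\sigma\sqrt{nd\,\big(D\log(2D)+\log(1/\delta)\big)}+CHd\log(e+n/d).$$

*(b) In robust mode, for every $\varepsilon\ge0$,*
$$\mathcal R_n\le Cn\varepsilon+(2D)^{CD}\Big(\sigma\sqrt{nd\log(e/\delta)}+Hd\log(e+n/d)\Big).$$

*In both modes, $\mathbb E\mathcal S_n=\mathbb E\mathcal R_n/n$.*

The proof is in Appendix C. For bounds in expectation one takes $\delta=1$. The term containing $H$ is at most a constant times $H\sqrt{nd}$ for $n\ge d$, and it is of lower order as $n/d\to\infty$.

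**Theorem 2.** *Let the noise be $\mathcal N(0,\sigma^2)$ and let $n\ge d\ge2$. For every algorithm, the following hold for the worst case of $\mathbb E\mathcal S_n$, and of $\mathbb E\mathcal R_n/n$, over functions with values in $[0,H]$.*

*(a) Let $U$ be any $d$-dimensional space of bounded functions containing the constants. If $\sigma\sqrt{d/n}\le H$, the worst case over $f\in U$ is at least $c\sigma\sqrt{d/n}$. If $\varepsilon\le H$ and $|\mathcal X|\ge2n+2$, the worst case over $f$ within distance $\varepsilon$ of $U$ is at least $\varepsilon/2$.*

*(b) For every $D\ge1$ and $d\ge4\cdot3^D$, there is a space $U$ of piecewise trigonometric polynomials in $D$ variables, of dimension at most $d$, with the following property. Whenever $\sigma\sqrt{dD\log(2D)/n}\le H$, the worst case over $f\in U$ is at least $c\sigma\sqrt{dD\log(2D)/n}$.*

*Proof outline.* Part (a) is a standard change of measure. For part (b), we hide a peak in one of many independent Gaussian fields. The peak can occupy $D^{\Theta(D)}$ essentially different positions, although each field has only $3^D$ coefficients. A hierarchy of second-moment inequalities shows that adaptive queries cannot detect it. The details are in Appendix D.

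### 3.1 Regret bounds for specific kernels

**Corollary 1.** *Let $\mathcal X\subset[0,1]^D$ be arbitrary, and let $f:\mathcal X\to[0,H]$ satisfy $\|f-g\|_{\mathcal X}\le\varepsilon_0$ for a function $g$ on $[0,1]^D$. With a suitable $U$ that does not depend on $\varepsilon_0$, the robust mode achieves $\mathbb E\mathcal R_n\le Cn\varepsilon_0+\mathcal O(r_n)$ in the following cases.*

1. *The Hölder norm of $g$ of order $\nu>0$, or its Matérn-$\nu$ RKHS norm, is at most $B$, and $\mathcal X$ meets $\mathcal O(h^{-D_0})$ grid cubes of side $h$. Then $r_n=n^{(\nu+D_0)/(2\nu+D_0)}$.*
2. *The rational-quadratic RKHS norm of $g$ is at most $B$. Then $r_n=\sqrt{n(\log n)^D}$.*
3. *The squared-exponential RKHS norm of $g$ is at most $B$. Then $r_n=\sqrt{n(\log n/\log\log n)^D}$.*

*The hidden constants do not depend on $n$, $f$ or $\varepsilon_0$.*

*Proof.* By Theorem 1(b), it suffices to find $U$ with $\sqrt{nd}+n\operatorname{dist}(g,U)=\mathcal O(r_n)$.

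In case 1, the Matérn RKHS embeds in the Hölder space (Shekhar and Javidi, 2020, Proposition 1). Taylor polynomials on cubes of side $h$ give $d=\mathcal O(h^{-D_0})$ and error $\mathcal O(h^\nu)$. For integer $\nu$ in the Matérn case, the same error follows from the Bramble–Hilbert lemma in $W^{\nu+D/2,2}$, using degree $\lceil\nu+D/2\rceil$. Take $h\asymp n^{-1/(2\nu+D_0)}$.

For a stationary kernel with spectral measure $\mu$ and a unit vector $v$, Cauchy–Schwarz gives $|\partial_v^kg|^2\le B^2\int\langle\omega,v\rangle^{2k}d\mu(\omega)$. Below, $C'$ depends on the kernel.

In case 2, $\mu$ is a Gamma mixture of Gaussians, so $|\partial_v^kg|\le BC'^kk!$. Taylor polynomials of degree $k$ on a fixed, fine enough grid have error $\mathcal O(2^{-k})$. Take $k\asymp\log n$.

In case 3, $\mu$ is Gaussian, so $|\partial_v^kg|\le BC'^k\sqrt{k!}$. A single Taylor polynomial of degree $k\asymp\log n/\log\log n$ has error $\mathcal O(1/n)$. In cases 2 and 3, $d=\mathcal O(k^D)$. ∎

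### 3.2 Summary of Improvements

Take $H=\sigma=1$, $\varepsilon\le1$ and $n\ge dD\log(2D)$.

**Polynomial models.** For fixed $D$, the minimax regret is $\Theta(\sqrt{nd}+n\varepsilon)$, uniformly over all degrees, partitions and infinite domains. This removes both the logarithm and the factor $\sqrt d$ from the general linear bound.

**Dependence on $D$.** For $\varepsilon=0$ and $d\ge4\cdot3^D$, the worst minimax regret among spaces with growth exponent $D$ is $\Theta(\sqrt{nd\,D\log(2D)})$, with absolute constants. In Theorem 1(b), a factor exponential in $D$ cannot be avoided, by the lower bound of Du et al. (2020) for degree one.

**Smooth functions.** On the cube, case 1 of Corollary 1 matches the lower bound of Scarlett et al. (2017) up to a constant for every $\nu$. On a sphere we have $d=\mathcal O(k^{D-1})$, and the argument of case 3 then matches the lower bound of Iwazaki (2026).

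**Remark 2.** Paquier et al. (2026, Theorem 3) state a lower bound for Hölder classes that has an extra logarithm and covers adaptive queries. For optimizing $f$ itself, that statement is incompatible with Corollary 1. For $\nu\le1$ it is already incompatible with running the algorithm of Audibert and Bubeck (2009) on a grid.

## 4 Conclusion and Future Work

The growth of a feature space under multiplication bounds its regret: it replaces $\log|\mathcal X|$ by $D\log(2D)$, and this replacement is sharp. We have not optimized the constants or the running time. Three questions remain open: (1) the worst-case rate for $d<4\cdot3^D$; (2) the trade-off between the two modes; and (3) whether Theorem 1 extends to adversarial rewards.

## A Preliminaries

**Reduction to a finite domain.** Point evaluations lie in the unit ball of the dual of $(U,\|\cdot\|_{\mathcal X})$, which is compact. Choose a finite $\mathcal X_0$ whose evaluations form a $1/n$-net of them, and enlarge it so that $\dim U|_{\mathcal X_0}=d$. A best approximation of $f$ has norm at most $2H$, so $f^*-\max_{\mathcal X_0}f\le2\varepsilon+2H/n$. Running the algorithm on $\mathcal X_0$ therefore adds at most $2n\varepsilon+2H$ to the regret.

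**Reproducing kernels.** Let $Q$ be a finite set with positive weights $\pi$, and let $V\subset\mathbb R^Q$ be a subspace. Write $K_V$ for the reproducing kernel of $V$ in $L^2(\pi)$, and put $\tau_V(x)=\pi_xK_V(x,x)$. Then $\sum_x\tau_V(x)=\dim V$.

**Lemma 2.** *If $\rho>0$ and $\dim V|_{Q'}>\rho|Q'|$ for every nonempty $Q'\subset Q$, then some $\pi$ gives $\tau_V(x)\ge\rho$ for all $x\in Q$.*

*Proof.* Let $\psi(x)$ be the vector of values of a basis of $V$. On $[0,\infty)^Q$ define
$$F(t)=\log\det\sum_xe^{t_x}\psi(x)\psi(x)^\top-\rho\sum_xt_x .$$
By the Cauchy–Binet formula, the determinant equals $\sum_Bc_B\exp(\sum_{x\in B}t_x)$. Here $B$ ranges over the subsets whose vectors form a basis, and $c_B>0$.

Choose $B$ greedily in decreasing order of $t_x$. For every $s$, it contains exactly $\dim V|_{\{t>s\}}$ points of $\{t>s\}$. Hence
$$F(t)\ge\min_B\log c_B+\int_0^{\max t}\Big(\dim V|_{\{t>s\}}-\rho\,|\{t>s\}|\Big)ds .$$
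The integrand is bounded below by a positive number, so $F$ attains its minimum. There, with $\pi=e^t$, we have $0\le\partial F/\partial t_x=\tau_V(x)-\rho$. ∎

**Lemma 3.** *Let $V=\sum_{i=1}^{2d}\phi(v_i)\phi(v_i)^\top$ have determinant at least $1/s$ times the supremum over all choices of $2d$ points. Then $\phi(x)^\top V^{-1}\phi(x)\le2s-1$ for all $x\in\mathcal X$.*

*Proof.* Put $k(x,y)=\phi(x)^\top V^{-1}\phi(y)$. Since $\sum_ik(v_i,v_i)=d$, some $v=v_i$ has $k(v,v)\le1/2$. Replacing $v$ by $x$ multiplies the determinant by
$$(1+k(x,x))(1-k(v,v))+k(x,v)^2\ge\tfrac12(1+k(x,x)),$$
and this factor is at most $s$. ∎

## B Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

Fix a finite set $S$.

*Total degree.* Order the monomials by degree, breaking ties lexicographically. Call a monomial *standard* if, on $S$, it is not a linear combination of earlier ones. The standard monomials of degree at most $k$ form a basis of the polynomials of degree at most $k$ on $S$.

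The order respects multiplication, so every divisor of a standard monomial is standard. Thus $x^\alpha\mapsto x^{\lfloor\alpha/r\rfloor}$ maps standard monomials of degree at most $rk$ to standard monomials of degree at most $k$. This map is at most $r^D$-to-one.

*Degree in each variable.* For a space $Y$ of functions on $S$ and a function $z$, let $Y_k=Y+zY+\dots+z^kY$ and $Y_{-1}=\{0\}$. Multiplication by $z$ maps $Y_k/Y_{k-1}$ onto $Y_{k+1}/Y_k$. So the increments of $\dim Y_k$ do not increase, and
$$\dim Y_{rk}\le\frac{rk+1}{k+1}\dim Y_k\le r\dim Y_k .$$
Apply this to one variable at a time. The argument also works over $\mathbb C$. After multiplication by a nonvanishing function, trigonometric polynomials of degree $k$ become polynomials of degree $2k$ in each $e^{\mathrm ix_l}$, so they are covered too.

*Partitions.* Both $U|_S$ and $U^r|_S$ are direct sums over the pieces, so the inequalities add. ∎

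### B.2 Proof of Proposition 2

Put $\omega=\zeta^2/96$ and $R=\lceil(4D/\omega)^2\rceil$. From $\omega R\ge4D\sqrt R$ and $\log R<\sqrt R$ we get
$$(1+\omega)^{R-1}>R^D,\qquad 8R^{2D}e^{-6\omega(R-1)}\le1.\tag{2}$$

*Step 1: choice of a power and a subset.* Let
$$\rho_r=\min_{\emptyset\ne Q\subset S}\frac{\dim U^r|_Q}{|Q|}.$$
Then $0<\rho_1\le d/|S|$, and (A1.1) gives $\rho_r\le r^D\rho_1$. By (2), some $m<R$ has $\rho_{m+1}\le(1+\omega)\rho_m$.

Let $Q$ attain $\rho_{m+1}$. Set $V=U^m|_Q$, $W=U^{m+1}|_Q$ and $\rho=\rho_m/(1+\omega)$. Note that $V\subset W$, because $U$ contains the constants. Lemma 2 gives weights with $\tau_W\ge\tau_V\ge\rho$ on $Q$. Also
$$\sum_{x\in Q}\tau_W(x)=\dim W\le(1+3\omega)\rho|Q|.\tag{3}$$
Apply Markov's inequality to $\tau_W-\rho$. The set $G=\{\tau_W\le(1+6\omega)\rho\}$ then contains at least half of $Q$.

*Step 2: separated points have separated kernels.* In $L^2(\pi)$, define
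$$v_x=\frac{K_V(x,\cdot)}{\sqrt{K_V(x,x)}},\qquad u_x=\frac{K_W(x,\cdot)}{\sqrt{K_V(x,x)}},\qquad\gamma_{xy}=\langle v_x,v_y\rangle .$$
The unit vector $v_x$ is the projection of $u_x$ onto $V$. So for $x\in G$,
$$\|u_x-v_x\|^2=\tau_W(x)/\tau_V(x)-1\le6\omega .$$

Let $p\in U$ with $\|p\|_A\le1$. Since $pv_x\in W$, we have $\langle pv_x,u_x\rangle=p(x)$. Therefore
$$|p(x)-\langle pv_x,v_x\rangle|\le\sqrt{6\omega}=\zeta/4\qquad(x\in G).$$
Moreover,
$$|\langle pv_x,v_x\rangle-\langle pv_y,v_y\rangle|\le\|v_x-v_y\|\,\|v_x+v_y\|=2\sqrt{1-\gamma_{xy}^2}.$$
For distinct $x,y\in G$ this gives $\zeta<\zeta/2+2\sqrt{1-\gamma_{xy}^2}$. That is, $\gamma_{xy}^2<1-6\omega$.

*Step 3: a rank bound.* The reproducing property gives $\sum_y\gamma_{xy}^2\tau_V(y)=1$, so $\sum_y\gamma_{xy}^2\le1/\rho$. The symmetric matrix $\Gamma=(\gamma_{xy}^R)_{x,y\in G}$ thus satisfies
$$\operatorname{tr}\Gamma=|G|,\qquad\|\Gamma\|_F^2\le|G|\big(1+e^{-6\omega(R-1)}/\rho\big).$$
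Up to rescaling rows and columns, its rows are restrictions of the functions $K_V(x,\cdot)^R\in U^{mR}|_Q$. By (A1.1) and (3),
$$\operatorname{rank}\Gamma\le R^{2D}\dim U|_Q\le R^{2D}\dim W\le4R^{2D}\rho|G|.$$
The inequality $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}\Gamma\cdot\|\Gamma\|_F^2$ now gives $1\le4R^{2D}(\rho+e^{-6\omega(R-1)})$. By (2), $\rho\ge1/(8R^{2D})$.

Finally, $\rho\le\rho_m\le R^Dd/|S|$. Hence $|S|\le8R^{3D}d\le d\,(768D/\zeta^2)^{6D}$. ∎

## C Proof of Theorem 1

We assume that $\mathcal X$ is finite and fix a maximizer $x^*$. In plain mode we assume $\varepsilon=0$. All events refer to the run of $J$ complete rounds, and the actual run consists of its first $n$ queries.

### C.1 Proof of Lemma 1

Each iteration of `Screen` closes an account or adds a node, so termination follows from the bound on $|Y|$.

*Plain mode.* Let $V=\sum_{z\in\mathcal Z}\phi(z)\phi(z)^\top$ at the start of round $j$. Every point $x$ in a cell of $\mathcal P_j$ satisfies $T_j\,\phi(x)^\top V^{-1}\phi(x)\le2$. For $j=1$ this follows from Lemma 3. For $j>1$ it holds because $x$ was covered in round $j-1$ and $T_j\le2T_{j-1}$.

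Adding an uncovered node at least doubles the determinant. Bounding the determinant by the trace gives $2^{|Y|}\le(1+2|Y|/d)^d$, so $|Y|\le3d$.

At termination, $\|p\|_A^2\le T_j^{-1}\sum_{z\in\mathcal Z}p(z)^2$ for all $p\in U$. The Riesz representation theorem provides the weights.

*Robust mode.* The set $A$ only shrinks, so the distances $\varrho_A$ between nodes only grow. The nodes are therefore more than $1/2$ apart in the final metric, and Proposition 2 gives $|Y|\le\Lambda d$.

At termination, $\|p\|_A\le\|p\|_Y+\frac12\|p\|_A$, so $\|p\|_A\le2\|p\|_Y$. The Hahn–Banach theorem gives weights on $Y$ with $\ell_1$ norm at most $2s$. Divide each weight equally among the $T_j$ copies of its node. ∎

### C.2 Some concentration results

For an account in round $j$, let $W_s$ be the sum of the noise in its first $s$ queries, and put
$$M=\sup_{s\ge0}\big(|W_s|-sL_j/8\big).$$
Let $\bar M_j$ be $1/d$ times the sum of these variables over the accounts of Step 1. Define $\bar M'_j$ in the same way for Step 4. Each sum has at most $d$ terms. Definition 1 immediately gives two facts.

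- **(F1)** If $M\le b_j$ and all queries of the account have $f\ge\theta+L_j/8$, then the account never closes.
- **(F2)** If the first $s$ queries pass, then the sum of $\theta-f(x_t)$ over them is at most $b_j+M+sL_j/8$.

**Lemma 4.** *Let $X$ be $\bar M_j$, or $\bar M'_j$, or the variable $M$ of an account singled out before its first query. Then $\mathbb P(X>b_j)\le e^{-q_j}$ and $\mathbb E(X-b_j)_+\le b_je^{-q_j}$.*

*Proof.* Let $\lambda=L_j/(4\sigma^2)$. Apply Ville's inequality to the supermartingales $\exp(\pm\lambda W_s-\lambda^2\sigma^2s/2)$. It gives
$$\mathbb P(M>ub_j)\le2e^{-\lambda ub_j}\le2e^{-2^{11}q_ju}.$$
Hence $\mathbb Ee^{2q_jM/b_j}\le2$, and by convexity the same holds for the two averages. So $\mathbb P(X>ub_j)\le2e^{-2q_ju}$ for all $u\ge0$. Both claims follow, since $q_j\ge1$. ∎

**Lemma 5.** *Let $E$ be a cell returned by `Split` in round $j$, singled out before the queries of Step 2. With probability at least $1-e^{-q_j}$,*
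$$\|\hat f-f\|_E\le L_j/32+5\varepsilon .$$

*Proof.* The estimator reproduces $U$, so it is unbiased in plain mode. In robust mode its total weight vector has $\ell_1$ norm at most $\sum_i2^{2-i}\le4$, so its bias is at most $5\varepsilon$.

The noise in a term of level $i$ is sub-Gaussian with parameter $\sigma2^{2-i}/\sqrt{T_j}$. By (1), at most $(2\Lambda)^i$ such terms occur on $E$. Except with probability $\sum_i2\cdot4^{-i}e^{-q_j}\le e^{-q_j}$, the absolute value of every term is at most its parameter times
$$\sqrt{2\big(q_j+i\log(8\Lambda)\big)}\le2\sqrt{iq_j}.$$
Since $\sum_i2^{-i}\sqrt i\le\sqrt2$, the total noise is at most $8\sigma\sqrt{2q_j/T_j}\le L_j/32$. ∎

Let $\mathcal E_j$ be the event that all of the following hold in round $j$:

- $\bar M_j\le b_j$ and $\bar M'_j\le b_j$;
- $M\le b_j$ for the two accounts, in Steps 1 and 4, that belong to the cell containing $x^*$;
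- the bound of Lemma 5 holds on the cell containing $x^*$.

A condition on a cell that does not exist is regarded as true. By Lemmas 4 and 5, $\mathbb P(\mathcal E_j^c)\le5e^{-q_j}$. In particular, $\mathcal E=\bigcap_j\mathcal E_j$ has probability at least $1-8e^{-q}\ge1-\delta$.

### C.3 Proof of the regret bound

**Lemma 6.** *Let $\Xi=160\varepsilon+\sum_jL_j\mathbf 1_{\mathcal E_j^c}$. Then $f^*-\ell_j\le L_j+\Xi$ for all $j\le J+1$.*

*Proof.* Let $(\mathrm I_j)$ be the following statement: $\ell_j\le f^*\le\ell_j+L_j$, and $x^*$ lies in a cell of $\mathcal P_j$ on which $f\ge f^*-L_j$. It holds for $j=1$. We show that $(\mathrm I_j)$, $\mathcal E_j$ and $L_j\ge160\varepsilon$ together imply $(\mathrm I_{j+1})$.

On the cell of $x^*$ we have $f\ge\ell_j-L_j$. By (F1) its account stays open, so $x^*\in A$.

Let $E$ be the new cell containing $x^*$. Then $\|\hat f-f\|_E\le L_j/16$. It follows that $f(x_E)\ge f^*-L_j/8$ and that $x^*$ survives Step 3. It also follows that every survivor in $E$ has $f\ge f^*-L_j/4\ge f^*-L_{j+1}$.

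Suppose Step 4 raises the level. Summing (F2) over its accounts shows that the mean of $f$ over the new incumbent list is at least
$$\ell_j+\frac{L_j}2-\frac{L_j}8-\frac{b_j+\bar M_j'}{T_j}=\ell_{j+1}-\frac{\bar M'_j-b_j}{T_j}.\tag{4}$$
This inequality does not require $\mathcal E_j$. On $\mathcal E_j$ it gives $\ell_{j+1}\le f^*\le\ell_j+L_j=\ell_{j+1}+L_{j+1}$.

Suppose Step 4 does not raise the level. Then the account of $x_E$ closed, so (F1) gives $f(x_E)<\ell_j+5L_j/8$. Hence $f^*\le\ell_j+3L_j/4=\ell_{j+1}+L_{j+1}$. This proves $(\mathrm I_{j+1})$.

Let $j_0$ be the first round, if any, in which $\mathcal E_{j_0}$ fails or $L_{j_0}<160\varepsilon$. The statement $(\mathrm I_j)$ holds for all $j\le j_0$. The levels never decrease, so for $j>j_0$ we have $f^*-\ell_j\le L_{j_0}\le\Xi$. ∎

We now add up the regret. If $L^\circ\ge H$, then $\mathcal R_n\le nL^\circ$, which already implies the theorem. Otherwise $L_{J+1}\le L^\circ<L_J$ and $J\le C\log(e+n/N)$.

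*Queries on accounts.* Every threshold in round $j$ is at least $\ell_j-2L_j$. By (F2) and Lemma 6, the first $s$ passing queries of an account have total regret at most $s(4L_j+\Xi)+b_j+M$.

Round $j$ has at most $(N+2d)T_j\le3NT_j$ passing queries. Apart from $\Xi$ per query, they cost at most
$$c_j=12NT_jL_j+2db_j+d(\bar M_j+\bar M_j').$$
The closing queries cost at most $2dH$ per round.

*Queries of Step 2.* The entries appended to $\mathcal Z$ in round $i$ repeat initial segments of the passing queries of that round's accounts. So they cost at most $c_i$, apart from $\Xi$ per query. In plain mode the initial entries cost at most $2dT_1H\le c_1$. Step 2 of round $j$ therefore costs at most $c_1+\sum_{i\le j}c_i$, apart from $\Xi$ per query.

*The final stage.* Let $\Xi'=\sum_j(\bar M'_j-b_j)_+/T_j$. By (4) and Lemma 6, the mean regret over the last incumbent list is at most $L_{J+1}+\Xi+\Xi'$. This also holds for the initial incumbent, since then $\ell_{J+1}=0$.

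If the budget ends during a pass through a list, we charge the complete pass. Apart from the initial entries of $\mathcal Z$, a list consists of queries already made, so this adds at most $n$ queries. Altogether,
$$\mathcal R_n\le3\sum_{j=1}^J(J-j+1)c_j+2dHJ+2n\,(L_{J+1}+\Xi+\Xi').\tag{5}$$

On $\mathcal E$ we have $c_j\le13NT_jL_j$, $\Xi=160\varepsilon$ and $\Xi'=0$. In expectation, Lemma 4 gives $\mathbb Ec_j\le13NT_jL_j$ and
$$\mathbb E(\Xi+\Xi')\le160\varepsilon+6\sum_jL_je^{-q_j}\le160\varepsilon+CL_{J+1},$$
where the last step uses $4/3<e$. Since $T_jL_j\le L_j+2^{17}\sigma^2q_j/L_j$, summing geometric series gives
$$\sum_j(J-j+1)T_jL_j\le C\big(HJ+\sigma^2q/L_J\big).$$
Substituting in (5), we obtain, both on $\mathcal E$ and in expectation,
$$\mathcal R_n\le C\Big(\sigma\sqrt{nNq}+n\varepsilon+HN\log(e+n/N)\Big).$$
Both parts of the theorem follow, because $\log(8\Lambda)\le CD\log(2D)$. ∎

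## D Proof of Theorem 2

An algorithm may recommend a uniformly random past query, so it suffices to bound $\mathbb E\mathcal S_n$ from below. Where our functions take both signs, adding $H/2$ places them in $[0,H]$.

### D.1 Part (a)

Apply Lemma 3 with $s=3/2$, and let $k(x,y)=\phi(x)^\top V^{-1}\phi(y)$. Then $|k|\le2$. For $v$ uniform on $v_1,\dots,v_{2d}$ and any $x$,
$$\mathbb E\,k(v,v)=\frac12,\qquad\mathbb E\,k(v,x)=\frac1{2d}\le\frac14,\qquad\mathbb E\,k(v,x)^2=\frac{k(x,x)}{2d}\le\frac1d .$$
The second identity holds because $k$ reproduces the constants.

Take $f_v=\Delta\,k(v,\cdot)$ with $\Delta=\sigma\sqrt{d/n}/16$. Averaged over $v$, the Kullback–Leibler divergence of the run under $f=0$ from the run under $f_v$ is at most $n\Delta^2/(2d\sigma^2)$. By Pinsker's inequality, the average total variation distance is at most $1/32$. So the average simple regret is at least $\Delta(\frac12-\frac14-\frac4{32})=\Delta/8$.

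For the second claim, let $f=\varepsilon\mathbf 1_{\{v\}}$ with $v$ uniform on $2n+2$ points. The run agrees with the run under $f=0$ until $v$ is queried. With probability at least $1/2$, $v$ is neither queried nor recommended. ∎

### D.2 A detection problem

Let $\mathbb T=[0,2\pi)^D$, with uniform probability measure $dx$, and let $d_0=3^D$. Define the unit vectors $\psi(x)\in\mathbb R^{d_0}$ and their inner products by
$$\psi(x)=\bigotimes_{l=1}^D\frac{(1,\sqrt2\cos x_l,\sqrt2\sin x_l)}{\sqrt3},\qquad\gamma(x,y)=\langle\psi(x),\psi(y)\rangle=\prod_{l=1}^D\frac{1+2\cos(x_l-y_l)}3 .$$
Put $g_r=\iint|\gamma|^r\,dx\,dy$. Direct integration, together with $|1+2\cos\theta|/3\le e^{-c\theta^2}$ on $[-\pi,\pi]$, gives
$$g_2=3^{-D},\qquad g_r\le g_4=(19/81)^D\ \ (r\ge4),\qquad g_r\le(C/\sqrt r)^D.\tag{6}$$

Let $G\sim\mathcal N(0,I_{d_0})$ and $D\ge2$. Since $\|\psi(x)-\psi(y)\|\le\|x-y\|_1$, Dudley's bound gives $\mathbb E\sup_x|\langle G,\psi(x)\rangle|\le C\sqrt{D\log D}$. Fix an absolute constant $C_1\ge1$ such that $a=\sqrt{C_1D\log D}$ satisfies
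$$\mathbb P\Big(\sup_x|\langle G,\psi(x)\rangle|>a/4\Big)\le1/100.\tag{7}$$

Consider a randomized procedure that makes $n_0$ adaptive queries, and let $s>0$. Let $P_0$ be the law of its run when $f=s\langle G,\psi(\cdot)\rangle$. Let $P_x$ be the law when $f=s\langle G+a\psi(x),\psi(\cdot)\rangle$. Put $\kappa=s^2/\sigma^2$, $c_1=1/(8C_1)$ and $c_2=c_1^2/1200$.

**Lemma 7.** *If $D$ exceeds an absolute constant and $n_0\kappa\le c_2d_0$, then $\mathrm{TV}\big(P_0,\int P_x\,dx\big)\le1/10$.*

*Proof.*

*Step 1: innovations.* Under $P_0$, the posterior of $G$ after $t$ queries is Gaussian, say $\mathcal N(\mu_t,\Sigma_t)$. Define
$$v_t=\sigma^2+s^2\psi(x_t)^\top\Sigma_{t-1}\psi(x_t),\qquad u_t=\frac{s\,\Sigma_{t-1}\psi(x_t)}{\sqrt{v_t}},\qquad\iota_t=\frac{y_t-s\langle\mu_{t-1},\psi(x_t)\rangle}{\sqrt{v_t}}.$$
Then $\Sigma_t=\Sigma_{t-1}-u_tu_t^\top$ and $\Sigma_0=I$. Hence
$$\Pi:=\sum_tu_tu_t^\top\preceq I,\qquad\|u_t\|^2\le\kappa,\qquad\|\Pi\|_F^2\le\operatorname{tr}\Pi\le c_2d_0.\tag{8}$$
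Shifting the prior mean by $a\psi(x)$ shifts the posterior mean by $a\Sigma_t\psi(x)$. So, given the past, $\iota_t$ is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(a\langle u_t,\psi(x)\rangle,1)$ under $P_x$.

From now on we work under $P_0$. Interpolate the partial sums of $\iota_t$ by independent Brownian bridges. This gives a Brownian motion $W$ on $[0,n_0]$. For real $t$, put $u_t=u_{\lceil t\rceil}$.

Let $\tau_x$ be the first time that $\int_0^t\langle u_{t'},\psi(x)\rangle^2dt'$ reaches $c_1$, with $\tau_x=\infty$ if it never does. Let $\mathcal L_t(x)$ be the stochastic exponential of $a\int_0^{t\wedge\tau_x}\langle u_{t'},\psi(x)\rangle\,dW_{t'}$, and write $\mathcal L=\mathcal L_{n_0}$. Then
$$\mathcal L(x)=\frac{dP_x}{dP_0}\ \text{ on }\{\tau_x=\infty\},\qquad\mathbb E\mathcal L(x)^2\le e^{a^2c_1}=D^{D/8}.\tag{9}$$

*Step 2: a hierarchy of second moments.* Define
$$\Psi^{(r)}_t=\int\mathcal L_t(x)\psi(x)^{\otimes r}dx,\qquad F_r=\mathbb E\iint\mathcal L(x)\mathcal L(y)|\gamma(x,y)|^r\,dx\,dy .$$
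Each $\Psi^{(r)}$ is a martingale with $\mathbb E\|\Psi^{(r)}_{n_0}\|^2\le F_r$, and equality holds for even $r$. Fix an even $r\ge0$ and let
$$m_t=\int\mathcal L_t(x)\mathbf 1\{\tau_x>t\}\psi(x)^{\otimes(r+1)}dx=\Psi_t^{(r+1)}-\int\mathcal L(x)\mathbf 1\{\tau_x\le t\}\psi(x)^{\otimes(r+1)}dx .$$
Write $m[u]$ for the contraction of the last index of $m$ with $u$. Then $d\Psi^{(r)}_t=a\,m_t[u_t]\,dW_t$, and the Itô isometry gives
$$F_r=g_r+a^2\,\mathbb E\int_0^{n_0}\|m_t[u_t]\|^2dt.\tag{10}$$

For any deterministic family of disjoint time intervals $I$, the increments of $m$ satisfy
$$\sum_I\mathbb E\|\Delta_Im\|^2\le4F_{r+1}.\tag{11}$$
To see this, use the second expression for $m_t$. The increments of the martingale are orthogonal, so their expected squared norms sum to at most $F_{r+1}$. The increments of the other term are integrals over disjoint sets of $x$, so the same bound holds for them. We also have $\|m_0\|^2\le F_{r+1}$.

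We bound the integral in (10) by the dyadic argument of Rademacher and Menshov. Divide time into blocks of length $1/\kappa$. Fewer than $4^D$ blocks are complete. So $m_t$ is a sum of at most $2D+2$ terms:

- the initial value $m_0$;
- at most one increment over a dyadic union of blocks from each of $2D$ levels;
- the increment from the start of the current block to $t$.

For any tensor $m$ that does not depend on $t$, (8) gives $\int\|m[u_t]\|^2dt\le\|m\|^2$ pathwise. By (11), the initial value and each dyadic level thus contribute at most $4F_{r+1}$ to the expected integral.

For the last term, use $\|u_t\|^2\le\kappa$. Fix the offset of $t$ within its block, sum over the blocks using (11), and integrate the offset over $[0,1/\kappa]$. This again gives at most $4F_{r+1}$.

Put $\lambda=4a^2(2D+2)^2$. By Cauchy–Schwarz, (10) yields
$$F_r\le g_r+\lambda F_{r+1}\le g_r+\lambda\sqrt{F_rF_{r+2}},\qquad\text{and hence}\qquad F_r\le2g_r+\lambda^2F_{r+2}.\tag{12}$$

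*Step 3: closing the hierarchy.* Let $r_0$ be an even integer in $[\sqrt D,\sqrt D+2]$. By (6) and (9),
$$F_{r_0}\le D^{D/8}g_{r_0}\le(CD^{-1/8})^D .$$
Iterating (12) gives
$$F_2\le2\cdot3^{-D}+r_0\lambda^{r_0}\Big((19/81)^D+(CD^{-1/8})^D\Big).$$
We have $r_0\lambda^{r_0}=e^{\mathcal O(\sqrt D\log D)}$ and $19/81<1/3$. So $F_2\le3/d_0$ for large $D$. Now (12) with $r=0$ gives $F_0\le3$, and then $F_0-1\le3\lambda/\sqrt{d_0}\le1/400$ for large $D$.

*Step 4: total variation.* If $\tau_x<\infty$, then $\psi(x)^\top\Pi\psi(x)\ge c_1$. Together with (9), this gives
$$\int\frac{dP_x}{dP_0}\,dx\ \ge\ \Psi^{(0)}_{n_0}-\frac1{c_1}\big\langle\Psi^{(2)}_{n_0},\Pi\big\rangle .$$
The total variation distance is $\mathbb E\big(1-\int\frac{dP_x}{dP_0}dx\big)_+$. By (8), it is at most
$$\sqrt{F_0-1}+\frac{\sqrt{F_2\,c_2d_0}}{c_1}\le\frac1{20}+\frac1{20}.\qquad∎$$

### D.3 Part (b)

Let $\mathcal X$ consist of $\beta=\lfloor d/d_0\rfloor\ge4$ disjoint copies of $\mathbb T$. Let $U$ contain the functions that have the form $\langle\theta_i,\psi(\cdot)\rangle$ on each copy $i$. Its dimension $\beta d_0$ lies between $d/2$ and $d$, and it has growth exponent $D$ by Proposition 1. For bounded $D$ the claim follows from part (a), so we assume that $D$ is large enough for Lemma 7.

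Put $n_0=\lceil4n/\beta\rceil\le5n/\beta$ and $s^2=c_2\sigma^2\beta d_0/(5n)$. Then $n_0\kappa\le c_2d_0$. We use the following priors.

- Under $Q_0$, the copies carry independent fields $s\langle G_i,\psi(\cdot)\rangle$, each conditioned to have uniform norm at most $sa/4$.
- Under $Q_i$, we add $sa\,\gamma(x,\cdot)$ on copy $i$, with $x$ uniform.

All these functions satisfy $|f|\le5sa/4\le H/2$. Under $Q_i$, every point outside copy $i$ has regret at least $sa/2$.

Let $\mathcal A_i$ be the event that copy $i$ receives at most $n_0$ queries and does not contain $z_n$. Averaging over the copies, some $i$ satisfies
$$Q_0(\mathcal A_i)\ge1-\frac1\beta-\frac n{\beta n_0}\ge\frac12 .$$
A randomized procedure can decide $\mathcal A_i$ with $n_0$ queries to copy $i$, by simulating the other copies. By (7), removing the conditioning on copy $i$ changes each of the two laws by at most $1/100$. Lemma 7 therefore gives
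$$Q_i(\mathcal A_i)\ge\frac12-\frac1{10}-\frac2{100}>\frac13 .$$
Under $Q_i$, the expected simple regret is thus at least $sa/6\ge c\sigma\sqrt{dD\log(2D)/n}$. ∎
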